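\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\girth}{girth}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A short proof of the cavity formula for counting matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayati and Nair proved that, on a graph of large girth, the free energy shifts of the cavity method give the partition function of matchings up to a factor $1+\epsilon$. We give a short, self-contained proof of their theorem. Because a tree has one more vertex than it has edges, the error of the cavity formula vanishes at zero activity to an order at least the girth. The Schwarz lemma then makes it exponentially small at every positive activity. The resulting bound is stronger than the original one. The same argument shows that the cavity equations converge on every graph, and that the bound still holds when the shifts are computed from their fixed point.
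\end{abstract}

\maketitle

\section{INTRODUCTION}

\subsection{Motivation}

The cavity method predicts that the free energy of a model on a sparse graph can be assembled from the changes caused by deleting one vertex or one edge. Matchings are one of the few models for which this is a theorem at every positive temperature, with an explicit error on a single finite graph. That theorem is the main result of Bayati and Nair \cite[Theorem 4.4]{BN}.

Their proof begins with a contraction estimate for two steps of the cavity equations. By conditioning on the edges that leave a ball, they compare each free energy shift with the corresponding shift on a tree. They then delete the edges one at a time and follow the change in every shift, treating near and distant shifts separately. The purpose of this paper is to give a proof that needs none of these steps. We treat the total error as a single function of the activity and estimate it once. The only outside result used is the Schwarz lemma.

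\subsection{The matching problem}

The cavity equations for matchings were derived by Zdeborov\'a and M\'ezard \cite{ZM}. After \cite{BN}, correlation decay with a better rate was proved in \cite{BGKNT}. Limits of the free energy per vertex were obtained from local recursions by Bordenave, Lelarge and Salez \cite{BLS}, and from the moments of the roots of the matching polynomial by Ab\'ert, Csikv\'ari, Frenkel and Kun \cite{ACFK}; see also \cite{ACH}. Such limits allow a factor $e^{o(n)}$ on $n$ vertices, where \cite{BN} has $1+\epsilon$. Lelarge \cite{L} expressed the error of the fixed point formula as a loop series. For perfect matchings in bipartite graphs, Dong and Jain \cite{DJ} recently found the optimal bound in terms of the girth. We know of no other proof of the theorem of \cite{BN}.

The tools below have known sources. Lemma \ref{le:sector} is a form of the induction of Heilmann and Lieb \cite{HL}, and \eqref{eq:cluster} is the formal part of the classical cluster expansion. Passing from Taylor coefficients at zero to a positive activity is Barvinok's interpolation method \cite{B16}, which he applied to matchings on a slit plane in \cite{B19}. The work closest in method is that of Regts \cite{R}, who derives spatial mixing from the cluster expansion and from bounds on ratios of partition functions in the complex plane. For Gaussian models, Johnson, Chernyak and Chertkov \cite{JCC} bound the error of belief propagation by noting that it misses only terms of length at least the girth. Our contribution is to apply these ideas directly to the whole cavity formula.

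\subsubsection{Setup and notation}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices and maximum degree $\Delta$, and put $m=n+|E|$. We assume $E\neq\emptyset$, since otherwise the formulas below are trivially exact. Vertices are denoted by $a,b,c$ and edges by $i,j$. The neighbors of $a$ form the set $N(a)$, and the edges at $a$ form the set $E(a)$. We write $G-a$ and $G-i$ for the graphs obtained by deleting a vertex or an edge. Throughout, $g$ is the girth of $G$. If $G$ is a forest, $g$ may be any integer greater than $2$.

Fix an inverse temperature $\beta>0$ and call $\lambda=e^{2\beta}$ the \emph{activity}. With sums over all matchings $M$ of $G$, including the empty one, let
\[
P_G(z)=\sum_M z^{|M|},\qquad Z_G=\sum_M e^{-\beta(n-2|M|)}=e^{-\beta n}P_G(\lambda).
\]
Thus $Z_G$ is the partition function, and $-\beta^{-1}\log Z_G$ is the free energy.

For a vertex $a$ of a subgraph $H$ of $G$, put $R_{H,a}=P_H/P_{H-a}$. Sorting the matchings of $H$ by the partner of $a$, if there is one, gives $P_H=P_{H-a}+z\sum_{b\in N_H(a)}P_{H-a-b}$. Hence
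\begin{equation}\label{eq:rec}
R_{H,a}=1+\sum_{b\in N_H(a)}\frac{z}{R_{H-a,b}}.
\end{equation}
The notation $O(z^k)$ and congruences modulo $z^k$ refer to power series at $z=0$. Our bounds involve the two constants
\[
L=\log(1+4\Delta\lambda),\qquad u=\tanh(L/4)\in(0,1).
\]

\subsection{The cavity-claims}

Each edge $i=(a,b)$ sends a real message $h^{i\to a}$ to $a$, and likewise to $b$. The messages are updated by
\begin{equation}\label{eq:iter}
h^{i\to a}(t+1)=-\frac1\beta\log\Big[e^{-\beta}+\sum_{j\in E(b)\setminus i}e^{\beta h^{j\to b}(t)}\Big].
\end{equation}
The following two predictions of \cite{ZM} are the subject of \cite{BN}.

\begin{claim}[Zdeborov\'a--M\'ezard]\label{cl:bp}
The iteration \eqref{eq:iter} has a unique fixed point $\{h^{i\to a}\}$ and converges to it.
\end{claim}

\begin{claim}[Zdeborov\'a--M\'ezard]\label{cl:cavity}
If the girth is large, the free energy is close to the sum of the vertex shifts minus the sum of the edge shifts.
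\end{claim}

A \emph{shift} is the change in free energy due to one vertex or one edge. It can be taken exactly or computed from the fixed point. Accordingly, Claim \ref{cl:cavity} says that $Z_G$ is close to
\[
X_G=\frac{\prod_{a\in V}Z_G/Z_{G-a}}{\prod_{i\in E}Z_G/Z_{G-i}}
\qquad\text{or to}\qquad
B_G=\frac{\prod_{a\in V}\big(e^{-\beta}+\sum_{i\in E(a)}e^{\beta h^{i\to a}}\big)}
{\prod_{i=(a,b)\in E}\big(1+e^{\beta(h^{i\to a}+h^{i\to b})}\big)}.
\]
The main theorem of \cite{BN}, which is Theorem \ref{th:main} below, concerns $X_G$. In the ratio $X_G/Z_G$ the powers of $e^{-\beta}$ cancel, so that
\begin{equation}\label{eq:Q}
\frac{X_G}{Z_G}=Q_G(\lambda),\qquad\text{where}\quad
Q_G=\frac1{P_G}\prod_{a\in V}\frac{P_G}{P_{G-a}}\prod_{i\in E}\frac{P_{G-i}}{P_G}.
\end{equation}

\begin{remark}
The proof of the main theorem has two steps. Section \ref{sec:tree} shows that $Q_G=1+O(z^g)$, and Lemma \ref{le:schwarz} converts this into a bound at $z=\lambda$. Theorems \ref{th:conv} and \ref{th:bethe} are not used in that proof. They settle Claim \ref{cl:bp} and the statement about $B_G$ with the same tools.
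\end{remark}

\section{The validity of the cavity formula up to the order of the girth}\label{sec:tree}

The cavity formula is exact on a tree because of the identity $|V|-|E|=1$; see \cite[Section 2]{BN}. We apply that identity to the subtrees of an arbitrary graph.

\begin{lemma}\label{le:tree}
We have $Q_G=1+O(z^g)$. If $G$ is a forest, then $Q_G=1$ and $X_G=Z_G$.
\end{lemma}

\begin{proof}
Give each edge $i$ its own variable $z_i$, and expand $\log\sum_M\prod_{i\in M}z_i$ as a formal power series. For a nonempty set of edges $T$, regarded as a subgraph, let $c_T$ be the sum of the terms that involve exactly the variables of $T$. Setting all other variables to zero leaves $c_T$ unchanged, and it makes the sum over $M$ factor over the components of $T$. The logarithm then has no term that involves two components. So $c_T=0$ unless $T$ is connected.

Now let $H$ be a subgraph of $G$. Setting $z_i=z$ on the edges of $H$ and $z_i=0$ elsewhere gives
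\begin{equation}\label{eq:cluster}
\log P_H(z)=\sum_{T\subseteq H\text{ connected}}c_T(z),\qquad c_T(z)=O(z^{|E(T)|}),
\end{equation}
where $c_T(z)$ does not depend on $H$. Therefore $\log(P_G/P_{G-a})$ is the sum of $c_T$ over those $T$ that contain $a$, and $\log(P_G/P_{G-i})$ is the sum over those that contain $i$. By \eqref{eq:Q},
\[
\log Q_G=\sum_{T\subseteq G\text{ connected}}\big(|V(T)|-|E(T)|-1\big)\,c_T .
\]
Trees contribute nothing. Every other $T$ contains a cycle, and so has at least $g$ edges.
\end{proof}

\section{Analytic continuation and convergence of the iterative equations}\label{sec:conv}

Let $\cR$ be the set of rational functions of $z$ obtained from the constant $1$ by finitely many applications of the rule
\begin{equation}\label{eq:rule}
r_1,\dots,r_d\ \longmapsto\ 1+\frac z{r_1}+\dots+\frac z{r_d},\qquad 0\le d\le\Delta.
\end{equation}
Each $r\in\cR$ has $r(0)=1$ and $r(\lambda)\ge1$. By \eqref{eq:rec}, every ratio $R_{H,a}$ belongs to $\cR$. Let $\Omega=\mathbb C\setminus(-\infty,-\frac1{4\Delta}]$. Logarithms and arguments take their principal values.

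\begin{lemma}\label{le:sector}
For $r,r'\in\cR$, the function $\log r-\log r'$ is holomorphic on $\Omega$ and takes its values in the strip $S=\{\zeta:|\im\zeta|<\pi\}$.
\end{lemma}

\begin{proof}
Fix $z\in\Omega$. If $-\frac1{4\Delta}<z\le0$, the rule \eqref{eq:rule} preserves the interval $[\frac12,1]$, because $2\Delta|z|<\frac12$. For any other $z$, consider the sector of nonzero numbers whose argument lies between $0$ and $\arg z$, inclusive. It contains $1$ and is preserved by $w\mapsto z/w$. It is also closed under addition, since its angle is less than $\pi$. So \eqref{eq:rule} preserves this sector. In both cases $r(z)$ and $r'(z)$ are finite, lie outside $(-\infty,0]$, and have arguments that differ by less than $\pi$.
\end{proof}

We use the Schwarz lemma in the following form: if $F$ is a holomorphic map of the open unit disc into itself and $F(w)=O(w^k)$ at $0$, then $|F(w)|\le|w|^k$.

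\begin{lemma}\label{le:schwarz}
Let $Q=\prod_{\ell=1}^N r_\ell/r'_\ell$ with all $r_\ell,r'_\ell\in\cR$. If $Q=1+O(z^k)$ for an integer $k\ge1$, then
\[
|\log Q(\lambda)|\le NLu^{k-1}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:sector}, the average $f=\frac1N\sum_\ell(\log r_\ell-\log r'_\ell)$ maps $\Omega$ holomorphically into $S$. Since $f(0)=0$ and $e^{Nf}=Q$, we have $f=O(z^k)$.

The map $z\mapsto\log(1+4\Delta z)$ takes $\Omega$ conformally onto $S$, and $\zeta\mapsto\tanh(\zeta/4)$ takes $S$ conformally onto the unit disc. Their composition $w(z)$ satisfies $w(0)=0$ and $w(\lambda)=u$. Applying the Schwarz lemma to $\tanh(f/4)$, as a function of $w$, gives $|\tanh(f(\lambda)/4)|\le u^k$. The number $f(\lambda)=\frac1N\log Q(\lambda)$ is real, and $\artanh$ is convex on $[0,1)$ and vanishes at $0$. Hence
\[
|f(\lambda)|\le4\artanh(u^k)\le4u^{k-1}\artanh u=Lu^{k-1}.\qedhere
\]
\end{proof}

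This is all that the main theorem requires. Before turning to it, we note that the case $N=1$ gives Claim \ref{cl:bp} for every graph, which is \cite[Theorem 3.2]{BN}. The monotonicity argument at the end of the proof is standard; see \cite{S,L}.

\begin{theorem}\label{th:conv}
On every graph $G$, the iteration \eqref{eq:iter} has a unique fixed point and converges to it from every initial condition.
\end{theorem}

\begin{proof}
For $i=(a,b)$ put $x_{b\to a}=e^{\beta(1-h^{i\to a})}$. Then \eqref{eq:iter} becomes $x(t+1)=\Phi_\lambda(x(t))$, where
\[
\Phi_z(x)_{b\to a}=1+\sum_{c\in N(b)\setminus a}\frac z{x_{c\to b}}.
\]
Let $r(t)=\Phi_z^t(\mathbf 1)$ be the iterates of the all-ones vector. Their entries belong to $\cR$. For vectors $x,y$ of power series with constant terms $1$,
\begin{equation}\label{eq:gain}
x\equiv y\pmod{z^k}\quad\Longrightarrow\quad\Phi_z(x)\equiv\Phi_z(y)\pmod{z^{k+1}}.
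\end{equation}
Thus $r(s)\equiv r(t)\pmod{z^{t+1}}$ for $s\ge t$. Now set $z=\lambda$. Lemma \ref{le:schwarz} gives $|\log r(s)-\log r(t)|\le Lu^t$ in every entry. So $r(t)$ converges, and its limit $x^*$ is a fixed point.

Let $x(0)$ be any positive vector. The map $\Phi_\lambda$ reverses the entrywise order, and its values are at least $\mathbf 1$. Hence $r(0)\le x(2)\le r(1)$, and by induction $x(t+2)$ lies between $r(t)$ and $r(t+1)$. So $x(t)\to x^*$. In particular there is no other positive fixed point.
\end{proof}

\section{Validity of the cavity formula for graphs with large girth}

\subsection{Proof of Claim \ref{cl:cavity} for the exact shifts}

As in \cite{BN}, put
\[
\nu=\frac1\beta\log\big[1+(\Delta-1)e^{2\beta}\big],\qquad K=\frac{\Delta}{\Delta+e^{-2\beta}}.
\]
The \emph{girth condition} of that paper, which forests are understood to satisfy, is
\begin{equation}\label{eq:girth}
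\girth(G)>\frac{8\big(\log\nu+\log\beta+2\log m+\log\Delta+\log\frac1{\log(1+\epsilon)}\big)}{\log\frac1K}.
\end{equation}

\begin{theorem}[Bayati--Nair]\label{th:main}
Let $\epsilon,\beta>0$. If $G$ satisfies \eqref{eq:girth}, then
\[
(1+\epsilon)^{-1}Z_G\le X_G\le(1+\epsilon)Z_G.
\]
\end{theorem}

We prove the following stronger estimate.

\begin{lemma}\label{le:main}
For every $G$ and every $\beta>0$, we have $|\log(X_G/Z_G)|\le mLu^{g-1}$.
\end{lemma}

The theorem follows from it by comparing constants, which we do first.

\begin{proof}[Proof of Theorem \ref{th:main}]
Forests are covered by Lemma \ref{le:tree}. Otherwise $\Delta\ge2$, $m\ge6$ and $g\ge3$. Since
\[
1+4\Delta\lambda\le1+8(\Delta-1)\lambda\le\big(1+(\Delta-1)\lambda\big)^8,
\]
we have $L\le8\beta\nu\le m\Delta\beta\nu$. From $e^{L/2}=(1+u)/(1-u)$ we get $\Delta\lambda=u/(1-u)^2\ge u/(1-u)$, and so $u\le\Delta\lambda/(1+\Delta\lambda)=K$. Therefore
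\begin{equation}\label{eq:compare}
mLu^{g-1}\le\nu\beta m^2\Delta K^{g/8}<\log(1+\epsilon),
\end{equation}
where the last inequality is a rearrangement of \eqref{eq:girth}. Now apply Lemma \ref{le:main}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:main}]
Order the vertices, and let $G_{\le a}$ be the subgraph induced by $a$ and the vertices before it. Then $P_G=\prod_aR_{G_{\le a},a}$. Write each edge once, as $i=(a,b)$ with $a<b$. Since $(G-i)-a=G-a$, we have $P_{G-i}/P_G=R_{G-i,a}/R_{G,a}$. So \eqref{eq:Q} reads
\begin{equation}\label{eq:factor}
Q_G=\prod_{a\in V}\frac{R_{G,a}}{R_{G_{\le a},a}}\ \prod_{i=(a,b)\in E}\frac{R_{G-i,a}}{R_{G,a}}.
\end{equation}
This is a product of $m$ quotients of members of $\cR$, and it is $1+O(z^g)$ by Lemma \ref{le:tree}. Lemma \ref{le:schwarz}, with $N=m$ and $k=g$, gives the bound.
\end{proof}

\subsection{Proof of Claim \ref{cl:cavity} for the shifts computed from the messages}

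The messages agree with the exact ratios modulo $z^g$, so they lead to the same bound.

\begin{theorem}\label{th:bethe}
For every $G$ and every $\beta>0$, we have $|\log(B_G/Z_G)|\le mLu^{g-1}$. In particular, Theorem \ref{th:main} holds with $B_G$ in place of $X_G$.
\end{theorem}

\begin{proof}
For each edge $j$ and each ordering $c,a$ of its endpoints, put $\rho_{c\to a}=R_{G-j,c}$. By \eqref{eq:cluster}, the difference $\log\rho_{c\to a}-\log R_{G-a,c}$ is the sum of $c_T$ over the connected $T\subseteq G-j$ that contain both endpoints of $j$. Adding $j$ to such a $T$ creates a cycle, so $T$ has at least $g-1$ edges. Hence $R_{G-a,c}\equiv\rho_{c\to a}\pmod{z^{g-1}}$. Substituting this into \eqref{eq:rec}, for $H=G$ and for $H=G-i$ with $i\in E(a)$, gives
\[
R_{G,a}\equiv1+\sum_{c\in N(a)}\frac z{\rho_{c\to a}}
\qquad\text{and}\qquad
\rho\equiv\Phi_z(\rho)\pmod{z^g}.
\]
Take $t\ge g$ and let $r(t)$ be as in the proof of Theorem \ref{th:conv}. Define $r_a(t)=1+\sum_{c\in N(a)}z/r_{c\to a}(t)$, which belongs to $\cR$. By \eqref{eq:gain} we have $\rho\equiv\Phi_z^t(\rho)\equiv r(t)$ modulo $z^g$, and hence also $R_{G,a}\equiv r_a(t)$. Comparison with \eqref{eq:factor} shows that
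\[
Q_t:=\prod_{a\in V}\frac{r_a(t)}{R_{G_{\le a},a}}\ \prod_{(a,b)\in E}\frac{r_{a\to b}(t)}{r_a(t)}\equiv Q_G\equiv1\pmod{z^g}.
\]
Lemma \ref{le:schwarz} gives $|\log Q_t(\lambda)|\le mLu^{g-1}$.

It remains to let $t\to\infty$ at $z=\lambda$. Then $r_a(t)$ tends to $x_a^*=1+\sum_{c\in N(a)}\lambda/x^*_{c\to a}$. Since $x^*$ is a fixed point, $x_a^*=x^*_{a\to b}+\lambda/x^*_{b\to a}$ for every edge $i=(a,b)$. The vertex and edge factors of $B_G$ are therefore
\[
e^{-\beta}+\sum_{i\in E(a)}e^{\beta h^{i\to a}}=e^{-\beta}x_a^*,
\qquad
1+e^{\beta(h^{i\to a}+h^{i\to b})}=1+\frac{\lambda}{x^*_{a\to b}\,x^*_{b\to a}}=\frac{x_a^*}{x^*_{a\to b}}.
\]
Thus $Q_t(\lambda)\to B_G/Z_G$, which proves the bound. The last assertion follows from \eqref{eq:compare} if $G$ has a cycle, and by letting $g\to\infty$ if $G$ is a forest.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

The theorem of Bayati and Nair follows from the identity $|V(T)|-|E(T)|=1$ for trees, an invariant sector for the recursion \eqref{eq:rec}, and the Schwarz lemma. The proof also weakens the girth condition to
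\[
g\ge1+\frac{\log\big(mL/\log(1+\epsilon)\big)}{\log(1/u)}.
\]
For large $\Delta\lambda$, the factor $1/\log(1/u)$ is asymptotic to $\sqrt{\Delta\lambda}$, while the factor $8/\log(1/K)$ in \eqref{eq:girth} is asymptotic to $8\Delta\lambda$. The square root agrees with the known rate of correlation decay \cite{BGKNT,R}.

Lemma \ref{le:tree} uses little about matchings beyond the factorization of the partition function over components. The special structure of the model enters through Lemma \ref{le:sector}. It would be interesting to find equally explicit invariant regions for other models to which the cavity method has been applied.

\end{document}
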